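# Minimax Limits of Replay Attack Detection with Finite Memory for Linear Gaussian Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limits of replay attack detection without a watermark or a shared key are studied. The monitored data come from a linear Gaussian system with nondegenerate innovations and no pole outside the unit circle. During a mission of $N$ steps, the attacker replays one recorded block of $L$ samples verbatim, and it chooses both the block and the moment. The detector is arbitrary, except that it retains only $S$ bits besides an exact state predictor and the last $L$ samples. First, the minimax sum of the false alarm and miss probabilities is characterized by one explicit Gramian expression, which counts the near returns of the state at lags too long for the detector to remember. The upper and lower bounds agree up to logarithmic factors in the risk and the memory and an adjustable additive term; the lower bound requires $N$ to exceed a constant multiple of $SL$. Second, when all poles and zeros lie inside the unit circle, the minimax risk equals $\max\{0,1-S/(\nu\log_2\nu)\}+o(1)$ as $\nu=N/L\to\infty$. Finally, the exponents gained from marginally stable output filters and from unit-circle zeros are derived.

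## I. Introduction

Cyber-physical systems close their control loops over communication networks, so an operator knows the plant only through data that an adversary may alter. A replay attack substitutes an old recording for the live data while the plant is being manipulated [2]. Since the recording is genuine, it passes every test that examines only its internal consistency.

Most reported countermeasures rely on something the attacker cannot predict. Watermarking adds a private random signal to the input and pays for it in control performance [3]–[5]. Moving target methods add secret time-varying dynamics [6]. A second group of methods uses no secret. Mo and Sinopoli [3] showed that a replay becomes visible when the controller is unstable on its own, and Khazraei et al. [7] create this instability by design. Zhao et al. [1] showed that the switch from live to recorded data changes the covariance of a parity space residual for a few steps. They optimize the parity matrix, amplify the effect by a marginally stable output filter, and interpret the result as a security that is intrinsic to the dynamics. Tests on finite windows of linear Gaussian data are also analyzed in [8]. On the attack side, Chen et al. [9, Example 1] note that in a periodic or quasi-periodic steady state the attacker can hide the switch by waiting for a match. In networking, repeated packets are detected by remembering fingerprints [10], and the space needed for approximate membership tests is classical [11].

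These results leave the following issues open:

1. They evaluate particular detectors, and do not say what the best detector can do against an attacker who chooses where to cut the recording.
2. A detector that stores all past data recognizes any verbatim replay. A meaningful limit must therefore involve memory, and the interaction of memory and dynamics is unknown.
3. It is not known which modifications of the dynamics help against all such attackers.

In this paper these issues are resolved for the replay of one contiguous block in a linear Gaussian system satisfying Assumption 1 below.

- **General law (Theorem 1).** The minimax risk is, up to logarithmic factors, the expected number of near returns of the state at lags longer than about $SL$, capped at one. The lower bound holds for $N$ above a constant multiple of $SL$. It covers nonlinear, time-varying and secretly randomized detectors.
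- **Exact law (Theorem 2).** If all poles and zeros are inside the unit circle, then $(1+o(1))(N/L)\log_2(N/L)$ bits are necessary and sufficient for vanishing risk. The dynamics do not enter the leading term.
- **Design (Theorem 3 and its corollaries).** The admissible mission length is computed, at the level of exponents, from the Jordan structure when the unit-circle poles are roots of unity. On a loop with stable poles and zeros, the orthogonal filter of [1] leaves the exponent unchanged for up to four outputs, whereas accumulating five or more outputs increases it.

Several tools are borrowed. The upper bound combines the generalized likelihood ratio (GLR) test of [12] with fingerprinting, and Theorem 2 selects fingerprints by content as in [13]. The second moment method and the critical dimension four come from the theory of random walk intersections [14], [15]. Decoupling through mutual information is used as in [16]. The main new step is Proposition 4, which shows that a bounded memory cannot anticipate the near returns, however rare they are.

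Section II formulates the problem. Section III proves the general law. Section IV treats passive and active design, Section V gives examples, and Section VI concludes.

**Notation.** We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that depends only on the system matrices, and $a\asymp b$ if $a\lesssim b\lesssim a$. Symmetric matrices are compared in the semidefinite order. A matrix is Schur if its eigenvalues lie in the open unit disc. The Euclidean norm is $|\cdot|$, and $\mathsf I(\cdot\,;\cdot)$ is mutual information in nats.

## II. Preliminaries

### A. Cyber-Physical System Configuration

Let $z(k)\in\mathbb R^p$ be the data sent to the monitoring side. The plant, the controller and any output filter are described together in innovation form:

$$x(k+1)=Ax(k)+Be(k),\qquad z(k)=Cx(k)+e(k),\qquad x(0)=0. \tag{1}$$

Here $x(k)\in\mathbb R^n$, $n\ge1$, is the state of the steady-state Kalman predictor. The data are scaled so that the innovations $e(k)$ are independent $\mathcal N(0,I_p)$ vectors.

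**Assumption 1.** *$(A,B)$ is controllable, $(C,A)$ is observable, and $A$ has no eigenvalue outside the unit circle.*

Put $F=A-BC$. The eigenvalues of $A$ and $F$ are the poles and zeros of (1). No condition is imposed on $F$.

### B. Replay Attack Description

Fix integers $N\ge L\ge n$ and let $Z_\tau=\mathrm{col}\{z(\tau),\dots,z(\tau+L-1)\}$. The received data are denoted by $z_d$. The attacker knows the system and the design of the detector, and acts in two stages.

- *Stage 1 (eavesdropping).* The attacker records the data, and $z_d(k)=z(k)$.
- *Stage 2 (replay).* At a time $T\le N$, it selects $\tau\in[0,T-L]$ and sends $z_d(T+j)=z(\tau+j)$ for $0\le j<L$. Meanwhile it may act freely on the plant.

The decision to launch at $T$ and the choice of $\tau$ may depend on $z(0),\dots,z(T-1)$ and on private randomness. We set $T=\infty$ if no attack is launched. The lag is $d=T-\tau$.

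### C. Finite-Memory Detectors

The detector may run the predictor

$$\hat x(k+1)=F\hat x(k)+Bz_d(k),\qquad r(k)=z_d(k)-C\hat x(k),\qquad \hat x(0)=0 .$$

Without attack, $\hat x=x$ and $r=e$. The detector has exact access to the buffer

$$\mathcal B(k)=\big(\hat x(k-L+1),\,z_d(k-L+1),\dots,z_d(k)\big),$$

where entries with negative time are zero. It also has a memory $M(k)\in\{0,1\}^S$, $S\ge1$, with $M(0)$ fixed. Its update is

$$\big(M(k+1),a(k)\big)=\varphi_k\big(M(k),\mathcal B(k),\omega\big). \tag{2}$$

The maps $\varphi_k$ are arbitrary measurable functions, and $a(k)=1$ is an alarm. The seed $\omega$ is independent of the data, may have any length, and is hidden from the attacker. The time of the first alarm is $\theta$. This class contains all parity space tests that use at most $L$ consecutive samples.

### D. Problem Formulation

Define

$$P_F=\mathbb P(\theta<N+L\mid\text{no attack}),\qquad P_M=\sup_{\text{attackers}}\mathbb P(T\le N,\ \theta\ge T+L).$$

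The problem is to determine the minimax risk

$$R(N,L,S)=\inf_{\text{detectors (2)}}\,(P_F+P_M).$$

**Remark 1.** *Simultaneous input and output replay is covered by $z=\mathrm{col}\{u,y\}$ when the monitored input carries its own noise. If the input is an exact function of the received outputs, take $z=y$. The upper bounds below then hold with or without input replay. The lower bounds hold for output replay, provided that the input shown to the detector is a function of $\mathcal B(k)$.*

## III. Quantitative Performance Analysis of Replay Attack Detection

We quantify the effect of a cut, count the cuts with a small effect, and bound the share of them that a detector can recognize.

### A. Quantification of the Replay Attack Effect

Define

$$W_j=\sum_{i=0}^{j-1}A^iBB^\top(A^i)^\top,\qquad \mathcal O=\mathrm{col}\{C,CF,\dots,CF^{L-1}\},\qquad \Omega_L=\mathcal O^\top\mathcal O,$$

and put $|v|_L=|\mathcal Ov|$ and $V=(\det\Omega_L)^{1/2}$. Let $\Pi_x$ be the law of $L$ consecutive outputs of (1) started at $x$.

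**Proposition 1 (change of the residual).** *During a replay,*

$$r(T+j)=e(\tau+j)+CF^j\big(x(\tau)-x(T)\big),\qquad 0\le j<L. \tag{3}$$

*Moreover, for all states $x,x'$, all measurable sets $\mathcal A$ of blocks, and $0<\eta<1$,*

$$\Pi_{x'}(\mathcal A)\le\Pi_x(\mathcal A)^{1-\eta}\exp\Big(\frac{1-\eta}{2\eta}\,|x-x'|_L^2\Big). \tag{4}$$

*Proof.* The genuine state satisfies $x(k+1)=Fx(k)+Bz(k)$. Hence $x(\tau+j)-\hat x(T+j)=F^j(x(\tau)-x(T))$, which gives (3). The predictor started at $x$ maps blocks bijectively to residual sequences. It sends $\Pi_x$ to $\mathcal N(0,I)$ and $\Pi_{x'}$ to $\mathcal N(\mathcal O(x'-x),I)$. The likelihood ratio therefore has $s$-th moment $\exp(s(s-1)|x-x'|_L^2/2)$ under $\Pi_x$. Hölder's inequality with $s=1/\eta$ gives (4). ∎

The mismatch $x(\tau+d)-x(\tau)$ has covariance

$$\Sigma(\tau,d)=W_d+(A^d-I)W_\tau(A^d-I)^\top .$$

Put $q(\tau,d)=(\det\Sigma(\tau,d))^{-1/2}$, which is nonincreasing in $\tau$. The central quantity of this paper is

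$$\Psi(\ell)=\frac1V\sum_{\max\{\ell,L\}\le d\le N}\ \sum_{\tau=0}^{N}q(\tau,d). \tag{5}$$

To evaluate it, let $n_i$ and $m_i$ be the sizes of the complex Jordan blocks of $A$ and $F$, respectively, whose eigenvalues lie on the unit circle. Conjugate blocks are counted separately. Define

$$Q=\sum_i n_i^2,\qquad Q'=\sum_i(n_i-1)^2,\qquad Q_z=\sum_i m_i^2,\qquad h=\sum_{i=1}^n\ln\max\{1,|\lambda_i(F)|\}.$$

**Proposition 2 (growth of the Gramians).** *Under Assumption 1, for $j,d,L\ge n$ and $\tau\ge0$,*

$$W_j\gtrsim I,\quad W_{2j}\lesssim W_j,\quad \det W_j\asymp j^Q,\quad \Omega_L\gtrsim I,\quad V\asymp L^{Q_z/2}e^{hL}, \tag{6}$$

$$q(\tau,d)\lesssim d^{-Q/2}(1+\tau/d)^{-Q'/2}. \tag{7}$$

*The reverse of (7) holds if $\tau\le4d$, and also if $\lambda^d=1$ for every unit-circle eigenvalue $\lambda$ of $A$.*

The proof is given in the Appendix. Since $A^jW_b(A^j)^\top\le W_{j+b}$, (6) implies

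$$W_j\lesssim W_b,\qquad A^jW_b(A^j)^\top\lesssim W_b,\qquad (A^j)^\top W_b^{-1}A^j\lesssim W_b^{-1} \tag{8}$$

for $b\ge n$ and $0\le j\le10b$.

### B. Quantification of the Near Returns

Call $(\tau,d)$ a *near return* if $|x(\tau+d)-x(\tau)|_L\le1$ in the attack-free run, and let $X_{\tau,d}$ be the indicator of this event. For an integer $\ell$ with $L\le\ell\le N/4$, put

$$\mathcal P=\{(\tau,d):0\le\tau\le N/2,\ \ell\le d\le N/2\},\qquad X=\sum_{\mathcal P}X_{\tau,d}.$$

Let $\kappa(\ell)=1$ if $Q\ne4$, and $\kappa(\ell)=\ln(N/\ell)/\ln N$ if $Q=4$.

**Proposition 3 (number of near returns).** *Under Assumption 1,*

$$\mathbb EX\asymp\Psi(\ell),\qquad \frac{(\mathbb EX)^2}{\mathbb EX^2}\gtrsim\min\{\kappa(\ell),\Psi(\ell)\}.$$

*Proof.* Write $\Psi=\Psi(\ell)$ and $\kappa=\kappa(\ell)$. The ellipsoid $\{|v|_L\le1\}$ has volume $\asymp1/V$ and lies in a fixed ball. Since $\Sigma(\tau,d)\gtrsim I$, we have $\mathbb EX_{\tau,d}\asymp q(\tau,d)/V$. Keeping only the terms with $\tau\le d$ gives

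$$V\,\mathbb EX\gtrsim\sum_{\ell\le d\le N/2}d^{1-Q/2}\gtrsim N^{2-Q/2}. \tag{9}$$

The terms of $V\Psi$ with $d>N/2$ add up to $\lesssim N^{2-Q/2}$. For $d\le N/2$, the terms with $\tau>N/2$ at most double the sum, by monotonicity. Thus $\mathbb EX\asymp\Psi$.

For the second moment, consider two pairs in $\mathcal P$, with intervals $[\tau,T]$ and $[\tau',T']$ of lengths $d$ and $d'$.

Suppose first that $T\le\tau'$. Given the data before $T$, the vector $x(T')-x(\tau')$ is Gaussian with covariance $\Sigma(\tau'-T,d')$. The conditional probability that $X_{\tau',d'}=1$ is therefore $\lesssim q(\tau'-T,d')/V$. These terms and their mirror images contribute $\lesssim\Psi^2$.

Otherwise the intervals overlap, and by symmetry we may assume $d'\ge d$. Then $[\tau',T']$ contains $\tau$ or $T$. Let $\rho$ be the larger of the distances from $\tau'$ and from $T'$ to the set $\{0,\tau,T\}$, and let $t\in\{\tau',T'\}$ attain it. We have $\rho\le d'$. Hence $t\ge\rho$, and the other three endpoints are at distance at least $\rho$ from $t$.

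If $\rho\ge n$, the Markov property and (8) show that the covariance of $x(t)$, given all $x(s)$ with $|s-t|\ge\rho$, is

$$\big(W_\rho^{-1}+(A^\rho)^\top W_\rho^{-1}A^\rho\big)^{-1}\gtrsim W_\rho .$$

Consequently $\mathbb E[X_{\tau,d}X_{\tau',d'}]\lesssim\rho^{-Q/2}V^{-1}\,\mathbb EX_{\tau,d}$. If $\rho<n$, we use the bound $\mathbb EX_{\tau,d}$. For fixed $(\tau,d)$, each value of $\rho$ arises from $\lesssim\rho+1$ pairs $(\tau',d')$. Altogether,

$$\mathbb EX^2\lesssim\Psi\Big(1+\Psi+\frac1V\sum_{\rho=1}^N\rho^{1-Q/2}\Big).$$

The last sum is $\lesssim1\lesssim V$ if $Q\ge5$. By (9), it is $\lesssim V\Psi/\kappa$ if $Q\le4$. Thus $\mathbb EX^2\lesssim\Psi(1+\Psi/\kappa)$, and the claim follows. ∎

### C. Quantification of the Detector Memory

Fix a detector. All variables in this subsection refer to the attack-free run.

For a fixed time $T$, let $\mathcal A_T$ be the set of blocks that would cause the *first* alarm to fall in $[T,T+L)$ if they were received from time $T$ on. This set is empty if $\theta<T$. Put

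$$f_T=\Pi_{x(T)}(\mathcal A_T)=\mathbb P\big(T\le\theta<T+L\mid\omega,z(0),\dots,z(T-1)\big). \tag{10}$$

For $u\ge L$, define the snapshot

$$Y_u=\big(M(u),\ \mathbf 1\{\theta\ge u\},\ x(u-L),\ z(u-L),\dots,z(u-1)\big).$$

If $u\le T$, then $x(T)$, $\mathcal A_T$ and $f_T$ are functions of $\omega$, $Y_u$ and $e(u),\dots,e(T-1)$.

Let $D=(z(t),\dots,z(v-1))$, where $t\le v\le u-L-n$. Conditionally on any value of $\omega$ and of the data before $t$,

$$\mathsf I(D;Y_u)\le(S+1)\ln2+\frac12\ln\frac{\det W_{u-L-t}}{\det W_{u-L-v}}. \tag{11}$$

Indeed, the first two entries of $Y_u$ take at most $2^{S+1}$ values. The others depend on $D$ only through $x(u-L)$, whose covariance drops from $W_{u-L-t}$ to $W_{u-L-v}$ when $D$ is revealed.

We use (11) through the Donsker–Varadhan inequality (see, e.g., [16]). For bounded measurable $G$,

$$\mathbb E\,G(D,Y_u)\le\mathsf I(D;Y_u)+\ln\mathbb E_\otimes e^{G(D,Y_u)}, \tag{12}$$

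where $\mathbb E_\otimes$ refers to the product of the two marginal laws.

Given $\varepsilon>0$, call a near return $(\tau,d)$ *recognized* if $f_{\tau+d}\le\varepsilon$ and $Z_\tau\in\mathcal A_{\tau+d}$. In this case fresh data would rarely cause an alarm, but the old block does. Let $X_{\rm rec}$ count the recognized near returns in $\mathcal P$.

**Proposition 4 (most near returns are not recognized).** *Under Assumption 1, there are $\varepsilon\in(0,1)$ and an integer $K_0\ge10$, depending only on the system, with the following property. If $K_0SL\le\ell\le N/4$, then every detector satisfies $\mathbb EX_{\rm rec}\le\frac14\mathbb EX$.*

*Proof.* Fix $\omega$ and a lag $d\in[\ell,N/2]$, and put $b=\lfloor d/5\rfloor$. Then $d\le10b$ and $b\ge K_0SL/10\ge L$. Cover $[0,N/2]$ by the cells $[t,t+b)$, $t=0,b,2b,\dots$, which all lie in $[0,N]$. Fix one cell, and put

$$D=(z(t),\dots,z(t+2b-1)),\qquad u=t+4b .$$

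Below, $\tau$ ranges over the points of the cell with $\tau\le N/2$, and $T=\tau+d$. Then $Z_\tau$ is part of $D$, and $b\le T-u\le6b$. In Steps 1–3 we condition on the data before $t$. By (6) and (11), $\mathsf I(D;Y_u)\lesssim S$.

*Step 1: a weight common to the cell.* Let $\|v\|^2=v^\top W_b^{-1}v$, and define

$$\xi_s=x(s)-A^{s-t}x(t),\qquad \Xi_\tau=\|\xi_\tau\|^2+\|\xi_u\|^2 .$$

By (8), there is a constant $\gamma_0>0$ with $\mathbb Ee^{2\gamma_0\Xi_\tau}\lesssim1$.

Given the data before $u$, the vector $x(T)-x(\tau)$ has mean $y=A^{T-u}x(u)-x(\tau)$ and covariance $W_{T-u}\asymp W_b$. The ellipsoid $\{|v|_L\le1\}$ is uniformly bounded in the norm $\|\cdot\|$. Hence the conditional probability $\pi_\tau$ of a near return satisfies

$$\pi_\tau\lesssim V^{-1}(\det W_b)^{-1/2}e^{-\gamma_1\|y\|^2}$$

for a constant $\gamma_1>0$. The vector

$$\bar y=A^b(A^d-I)x(t)=A^{b-(\tau-t)}\big(y-A^{T-u}\xi_u+\xi_\tau\big)$$

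does not depend on $\tau$, and (8) gives $\|\bar y\|^2\lesssim\|y\|^2+\Xi_\tau$. For a sufficiently small constant $\gamma>0$, it follows that

$$\pi_\tau\lesssim w\,e^{\gamma_0\Xi_\tau},\qquad w=V^{-1}(\det W_b)^{-1/2}e^{-\gamma\|\bar y\|^2}. \tag{13}$$

This inequality holds for all values of $x(\tau)$ and $x(u)$, so it also holds under the product law.

*Step 2: truncation.* For $a>0$, (13) gives

$$\mathbb E\big[X_{\tau,d}\mathbf 1\{\Xi_\tau>a\}\big]\lesssim we^{-\gamma_0a}. \tag{14}$$

For the remaining part, define

$$g_\tau(D,Y_u)=\mathbf 1\{\Xi_\tau\le a\}\ \mathbb P_e\big(|x(T)-x(\tau)|_L\le1,\ f_T\le\varepsilon,\ Z_\tau\in\mathcal A_T\big).$$

Here $x(\tau)$ and $Z_\tau$ are computed from $D$. The quantities $x(u)$, $x(T)$, $f_T$ and $\mathcal A_T$ are computed from $Y_u$ and the fresh innovations $e(u),\dots,e(T-1)$, over which $\mathbb P_e$ averages. By (13), $g_\tau\le\mathbf 1\{\Xi_\tau\le a\}\pi_\tau\le\bar g$, where $\bar g\asymp we^{\gamma_0a}$.

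*Step 3: decoupling.* Under the product law, given $Y_u$ and the data before $\tau$, the block $Z_\tau$ has law $\Pi_{x(\tau)}$. At a near return with $f_T\le\varepsilon$, (4) with $\eta=1/2$ gives $\Pi_{x(\tau)}(\mathcal A_T)\le2\sqrt\varepsilon$. By Fubini's theorem, the conditional mean of $g_\tau$ is at most $2\sqrt\varepsilon\,\bar g$.

Split the values of $\tau$ into $L$ residue classes modulo $L$. Consider a class with $j$ elements, and let $G=\sum g_\tau/\bar g$ over this class. Each $g_\tau$ depends on $D$ only through the data before $\tau+L$. Successive conditioning and the bound $e^s\le1+2s$ on $[0,1]$ give

$$\mathbb E_\otimes e^G\le(1+4\sqrt\varepsilon)^j .$$

We apply (12) and add up the classes:

$$\mathbb E\sum_\tau g_\tau\lesssim\bar g\,\big(SL+b\sqrt\varepsilon\big). \tag{15}$$

*Step 4: summation.* Now average over the data before $t$. For every $\tau$ in the cell, (8) gives $\Sigma(\tau,d)\le\Sigma(t+b,d)\lesssim W_b+\mathrm{cov}\{\bar y\}$. Therefore

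$$\mathbb Ew=V^{-1}\det\big(W_b+2\gamma\,\mathrm{cov}\{\bar y\}\big)^{-1/2}\lesssim q(\tau,d)/V .$$

Summing (14) and (15) over all cells and lags yields

$$\mathbb EX_{\rm rec}\lesssim\Big(e^{-\gamma_0a}+e^{\gamma_0a}\big(K_0^{-1}+\sqrt\varepsilon\big)\Big)\Psi(\ell).$$

The implied constant does not depend on $a$, $K_0$, $\varepsilon$ or $\omega$. By Proposition 3, $\Psi(\ell)\lesssim\mathbb EX$. It suffices to choose $a$ large, and then $K_0$ large and $\varepsilon$ small. ∎

### D. Minimax Detectability of Replay Attack

**Theorem 1.** *Under Assumption 1, there are constants $c,K>0$, depending only on $(A,B,C)$, such that the following statements hold for all $N\ge L\ge n$ and $S\ge1$.*

1. *For every $\delta\in(0,1/2]$, with $\Lambda=\ln(2N/\delta)$,*
$$R(N,L,S)\le\delta+K\Lambda^{n/2}\,\Psi(cSL/\Lambda). \tag{16}$$
*This bound is achieved by a deterministic detector.*

2. *If $N\ge4KSL$, then*
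$$R(N,L,S)\ge c\,\min\{\kappa(KSL),\ \Psi(KSL)\}. \tag{17}$$
*One attack strategy enforces this bound against all detectors.*

*Proof.* 1) The detector runs two tests in parallel.

The first is the GLR test. For $k\ge L-1$ it compares

$$J(k)=\big|\Omega_L^{-1/2}\mathcal O^\top\mathrm{col}\{r(k-L+1),\dots,r(k)\}\big|^2$$

with a threshold $J_{th}$. It uses only the buffer. Without attack, $J(k)\sim\chi^2(n)$. Choose $J_{th}\lesssim\Lambda$ with tail probability at most $\delta/(8N)$. With probability at least $1-\delta/4$, all $N+1$ windows of the attack-free run then satisfy $J(k)\le J_{th}$. On this event, (3) and the triangle inequality show that a replay passes the test at time $T+L-1$ only if

$$|x(T)-x(\tau)|_L\le2\sqrt{J_{th}}. \tag{18}$$

For a fixed pair $(\tau,d)$, (18) has probability $\lesssim\Lambda^{n/2}q(\tau,d)/V$.

The second test uses fingerprints. Let $U(k)$ be the fractional part of the first component of $z_d(k)$. Without attack, its conditional law given the past is a wrapped normal law of unit variance, whose density lies in $[1/2,2]$. The fingerprint of a sample is $\lfloor mU(k)\rfloor$, where $m=\lceil16N^2/\delta\rceil$. An alarm is raised if the current fingerprint is already stored. At each multiple of $L$, after this check, the fingerprint is put in a first-in first-out queue with

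$$n_f=\big\lfloor S/\lceil\log_2(m+1)\rceil\big\rfloor$$

places. There are at most $(2N)^2$ comparisons, so this test has false alarm probability at most $8N^2/m\le\delta/2$.

Every recorded block contains a time that is a multiple of $L$. Hence every replay with $d\le n_fL$ is detected. Since $\log_2(m+1)\lesssim\Lambda$ and $d\ge L$, a missed replay has $d\ge\max\{L,cSL/\Lambda\}$ for small $c$. Thus $P_F\le3\delta/4$, and a union bound over (18) gives $P_M\le\delta/4+K\Lambda^{n/2}\Psi(cSL/\Lambda)$.

2) Take an integer $K\ge K_0$, and put $\ell=KSL$ and $\lambda=\mathbb EX/\mathbb EX^2\le1$. The attacker marks each pair in $\mathcal P$ independently with probability $\lambda$. It launches at the first time $T$ at which a marked pair $(\tau,T-\tau)$ is a near return, and takes the smallest such $\tau$. This is admissible because $x(T)$ is a function of the data before $T$.

By Bonferroni's inequality, an attack is launched with probability at least

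$$\lambda\mathbb EX-\tfrac12\lambda^2\mathbb EX^2=\tfrac12\lambda\mathbb EX .$$

By Proposition 4, some marked near return is recognized with probability at most $\lambda\mathbb EX/4$. So, with probability at least $\lambda\mathbb EX/4$, the attack is launched at a near return that is not recognized. One of the following then occurs:

- (a) $\theta<T$;
- (b) $f_T>\varepsilon$;
- (c) $\theta\ge T$ and $Z_\tau\notin\mathcal A_T$.

Let $p_a,p_b,p_c$ be the probabilities of a launch with the respective property. Case (c) is a miss, so $P_M\ge p_c$.

The launch time is also defined in the attack-free run. In that run, (a) is a false alarm. By (10), case (b) is followed by a first alarm in $[T,T+L)$ with conditional probability above $\varepsilon$. Thus $P_F\ge p_a+\varepsilon p_b$, and

$$P_F+P_M\ge\varepsilon(p_a+p_b+p_c)\ge\frac\varepsilon4\,\frac{(\mathbb EX)^2}{\mathbb EX^2}.$$

Proposition 3 gives (17). ∎

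**Remark 2.** *The three resources enter (5) separately. Memory removes the lags below about $SL$. The poles determine $q$, that is, how often the state comes back. The zeros determine $V$, that is, how precisely it must come back.*

**Remark 3.** *The bound (17) remains true if the buffer holds $SL$ exact samples instead of $L$. The buffer length enters only through (11), and the proof of Proposition 4 needs only that it be at most $b$. In particular, (17) applies to every parity space test that uses at most $SL$ consecutive samples.*

## IV. Performance Enhancement for Replay Attack Detection

Passive design chooses only the detector. Active design also changes the poles or the zeros of (1).

### A. Passive Design

When $A$ and $F$ are Schur, the logarithmic gap in Theorem 1 can be closed and the constant identified.

**Theorem 2.** *Let Assumption 1 hold, and let $A$ and $F$ be Schur. For $\alpha\in(0,1)$, put*

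$$\nu=\frac NL,\qquad \beta=\min\Big\{1,\ \frac{S}{\nu\log_2(\nu/\alpha)}\Big\}.$$

*As $\nu\to\infty$, the following statements hold uniformly in $L\ge n$, $S$ and $\alpha$.*

1. *Every detector with $P_F\le\alpha$ has $P_M\ge1-\beta-\alpha-o(1)$. This is enforced by an attacker that chooses $\tau$ and $T$ without looking at the data.*
2. *Some randomized detector with $P_F\le\alpha$ has $P_M\le1-\beta+o(1)$.*

*Consequently,*

$$R(N,L,S)=\max\Big\{0,\ 1-\frac S{\nu\log_2\nu}\Big\}+o(1). \tag{19}$$

*Proof.* Fix $\eta\in(0,1/2)$. In both parts we let $\nu\to\infty$ and then $\eta\to0$.

1) We may assume $\beta<1$. Put $\nu_0=\lfloor(1-\eta)\nu\rfloor$. The attacker draws $\tau=iL$ and $T=jL$ independently and uniformly, with $0\le i<\nu_0$ and $\nu_0+2\le j\le\nu$. For large $\nu$ there are at least $\eta\nu/2$ values of $j$. By (10), $\sum_j\mathbb Ef_{jL}\le\alpha$. Markov's inequality gives $f_T\le f:=2\alpha/(\eta^2\nu)$ with probability at least $1-\eta$.

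Since $A$ is Schur, there is a ball that contains any given $x(k)$ with probability at least $1-\eta$. Since $F$ is Schur, $\Omega_L\lesssim I$. For $x,x'$ in this ball, (4) shows that

$$\Pi_x(\mathcal A)\le f\quad\Longrightarrow\quad\Pi_{x'}(\mathcal A)\le f':=K_\eta(\alpha/\nu)^{1-\eta},$$

where $K_\eta$ depends only on $\eta$ and the system. For large $\nu$ we have $f'<1$.

Fix $T$ and $\omega$, and let $D$ be the data before $\nu_0L$. By (11), $\mathsf I(D;Y_T)\le S\ln2+O(1)$. Let $G$ count the indices $i<\nu_0$ for which $Z_{iL}\in\mathcal A_T$, $f_T\le f$, and both $x(iL)$ and $x(T)$ lie in the ball.

Under the product law, each index is counted with conditional probability at most $f'$, given $Y_T$ and the earlier blocks. Hence $\mathbb E_\otimes(1/f')^G\le2^{\nu_0}$. Applying (12) to $G\ln(1/f')$ gives

$$\mathbb EG\le\frac{S+\nu_0+O(1)}{\log_2(1/f')}.$$

Averaging over $\tau$, $T$ and $\omega$ yields

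$$\mathbb P(Z_\tau\in\mathcal A_T)\le3\eta+(1-\eta)^{-2}\beta+o(1).$$

The attack is missed unless this event occurs or $\theta<T$. The latter has probability at most $\alpha$.

2) Put $n_f=\lfloor(1-\eta)\beta\nu\rfloor$. If $n_f=0$, then $\beta\le2/\nu$, and the detector that never alarms suffices. Otherwise put $\Delta=N/n_f>L$ and $L_0=\lceil\eta L\rceil$, and draw $\omega$ uniformly from $[0,\Delta)$. Consider the disjoint windows

$$[t_j,t_j+L_0),\qquad t_j=\lfloor\omega+j\Delta\rfloor,\qquad 0\le j<n_f .$$

Use the fingerprints of Theorem 1 with $m=\lceil4Nn_f/\alpha\rceil$. In each window, store the fingerprint of the first sample with

$$U(k)<a:=\min\{1,\ 4\ln\nu/L_0\}.$$

Raise an alarm when a stored fingerprint occurs again. Then $P_F\le2N\cdot n_f\cdot2/m\le\alpha$.

The memory holds one flag and a set of at most $n_f$ values out of $\lceil am\rceil$ possible ones. The number of such sets is at most $\big(e\max\{1,\lceil am\rceil/n_f\}\big)^{n_f}$, and

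$$\frac{\lceil am\rceil}{n_f}\le1+\frac{20\,\nu\ln\nu}{\eta\alpha}.$$

Thus $(1+o(1))\,n_f\log_2(\nu/\alpha)$ bits suffice, which is at most $S$ for large $\nu$.

In the attack-free run, every window contains a sample with $U(k)<a$, except with probability at most $n_f\nu^{-2}\le1/\nu$. The attacker's choice is independent of $\omega$. For each admissible $\tau$, the interval $[\tau,\tau+L)$ contains a whole window with probability

$$\frac{L-L_0+1}{\Delta}\ge(1-\eta)^2\beta-\frac1\nu .$$

When both events occur, a stored sample is replayed. Hence $P_M\le1-(1-\eta)^2\beta+2/\nu$.

Finally, the upper bound in (19) follows from part 2 with $\alpha=1/\ln\nu$. The lower bound follows from part 1 with $\alpha=\max\{P_F,1/\nu\}$, the case $P_F=1$ being trivial. ∎

**Remark 4.** *The optimal detector in Theorem 2 does not use the residual. For a fixed system with stable poles and zeros, the switching transient carries a bounded amount of information. Its contribution therefore vanishes when false alarms must be controlled over a long mission. It can still be valuable in short missions, since the $o(1)$ term depends on the system.*

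### B. Active Design

Call $H=H(L,S)$ a *security horizon* of the system if, for every $\eta>0$ and along every sequence with $SL\to\infty$,

$$R\to0\ \text{ when } N\le H^{1-\eta},\qquad \liminf R>0\ \text{ when } N\ge H^{1+\eta}.$$

This notion describes the admissible mission length at the level of exponents.

**Theorem 3.** *Let Assumption 1 hold, and put $s=SL$ and $\bar V=L^{Q_z/2}e^{hL}$. Suppose that $Q'\le1$ and that every unit-circle eigenvalue of $A$ is a root of unity. Then a security horizon is*

$$H=\begin{cases}\max\{s,\ \bar V^{2/(4-Q)}\},&Q\le2,\\ \max\{s,\ \bar Vs^{Q/2-1}\},&Q\ge3,\ Q'=0,\\ \bar V^2s^{Q-3},&Q'=1.\end{cases} \tag{20}$$

*The condition on roots of unity is not needed for the assertion $R\to0$, nor when $Q\le4$ and $F$ is Schur.*

*If instead $Q'\ge2$, with arbitrary unit-circle eigenvalues, then $R\to0$ whenever $s\to\infty$ and $N$ is at most a fixed power of $s\bar V$.*

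*Proof.* For $d\le N$, the sum $\sum_{\tau\le N}(1+\tau/d)^{-Q'/2}$ is $\asymp N$ if $Q'=0$, $\asymp\sqrt{Nd}$ if $Q'=1$, and $\lesssim d\ln(2N)$ if $Q'\ge2$. Note that $Q'=1$ implies $Q\ge4$, and $Q'\ge2$ implies $Q\ge8$. For $L\le\ell\le N$, (7) gives

$$V\Psi(\ell)\lesssim\begin{cases}N^{2-Q/2},&Q\le1,\\ N\ln(2N/\ell),&Q=2,\\ N\ell^{1-Q/2},&Q\ge3,\ Q'=0,\\ N^{1/2}\ell^{(3-Q)/2},&Q'=1,\\ \ell^{2-Q/2}\ln(2N),&Q'\ge2.\end{cases} \tag{21}$$

Let $N\le H^{1-\eta}$, and use (16) with $\delta=1/H$, so that $\Lambda\lesssim\ln H$. If $H=s$, the sum (5) is eventually empty. Otherwise (21) bounds the second term of (16) by $(N/H)^{1/2}$ times a power of $\ln H$. In both cases $R\to0$. For $Q'\ge2$, use $\delta=1/(s\bar V)$ and the last line of (21).

Let $N\ge H^{1+\eta}$. Then $N\ge4Ks$ eventually, and $\kappa(Ks)$ is bounded away from zero. For roots of unity, restrict (5) to the multiples $d$ of a common order of these roots. By Proposition 2, the first four bounds in (21) then hold in reverse for $\ell=Ks$ and large $s$. Hence $\Psi(Ks)\gtrsim1$. If $Q\le4$ and $F$ is Schur, then $H=s$ and $V\asymp1$, and $\Psi(Ks)\gtrsim1$ follows from (9) alone. Now apply (17). ∎

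The first consequence concerns the filter of [1].

**Corollary 1 (marginally stable filter).** *Let $z$ come from (1) with $A$ and $F$ Schur. Suppose that*

$$\zeta(k)=A_\zeta\zeta(k-1)+z(k),\qquad \zeta(-1)=0,$$

*is transmitted instead of $z(k)$, where $A_\zeta$ is similar to an orthogonal matrix. If $p\le4$, then $SL$ is a security horizon, as it is without the filter. If $p\ge5$ and $A_\zeta=I$, then $(SL)^{p/2-1}$ is a security horizon.*

*Proof.* With the state $\mathrm{col}\{x(k),\zeta(k-1)\}$, the cascade has the form (1), with

$$\bar A=\begin{bmatrix}A&0\\C&A_\zeta\end{bmatrix},\qquad \bar F=\begin{bmatrix}F&-BA_\zeta\\0&0\end{bmatrix}.$$

Uncontrollable and unobservable modes are eigenvalues of the Schur matrix $\bar F$. A minimal realization therefore keeps all modes of $A_\zeta$ and has stable zeros. Thus $Q=p$, $Q'=0$ and $\bar V=1$, and Theorem 3 applies. ∎

Zeros can be placed from the controller side, and all signals then remain bounded in mean square. Feeding back filtered innovations for this purpose is the idea of [7], where an exponentially unstable mode is created. Theorem 3 shows that modes on the unit circle already suffice against an attacker who selects the cut.

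**Corollary 2 (controller design).** *Let $z$ be the output of a linear Gaussian plant under a stabilizing controller based on the steady-state Kalman predictor. Assume that the closed-loop transfer matrix $G_u$ from an additive input to $z$ is not identically zero. For every integer $m\ge1$, there are deterministic, time-invariant, stabilizing linear controllers with security horizon at least $L^{m/2}$ whose stationary quadratic cost is arbitrarily close to the original one.*

*Proof.* Add $\sum_{i=0}^{n_\Gamma-1}\Gamma_i\,e(k-i)$ to the input, using the innovations computed by the controller. The loop remains stable. The transfer matrix from $e$ to $z$ becomes $G_0+G_u\Gamma$, where $G_0$ is the original one and $\Gamma(\lambda)=\sum_i\Gamma_i\lambda^{-i}$.

Choose distinct roots of unity $\lambda_1,\dots,\lambda_m$ in the open upper half-plane with $G_u(\lambda_j)\ne0$. There are complex matrices $\Theta_j$ that make $G_0(\lambda_j)+G_u(\lambda_j)\Theta_j$ singular. If $G_0(\lambda_j)$ is singular, take $\Theta_j=0$. Otherwise choose a vector $a$ with $v=G_0(\lambda_j)^{-1}G_u(\lambda_j)a\ne0$, and take $\Theta_j=-av^*/|v|^2$.

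Let $n_\Gamma$ be a multiple of the orders of all $\lambda_j$, and put

$$\Gamma_i=\frac2{n_\Gamma}\,\mathrm{Re}\sum_{j=1}^m\Theta_j\lambda_j^i .$$

Then $\Gamma(\lambda_j)=\Theta_j$, and the squared $H_2$ norm of $\Gamma$ is $O(1/n_\Gamma)$. The plant state and the input change by signals of variance $O(1/n_\Gamma)$, so the cost converges to the original one.

In a minimal realization of the new loop, $\det(G_0+G_u\Gamma)(\lambda)=\det(\lambda I-F)/\det(\lambda I-A)$. Hence all $\lambda_j$ and their conjugates are eigenvalues of $F$. Thus $Q=0$ and $Q_z\ge2m$, and (20) gives $H\ge L^{m/2}$. ∎

**Remark 5.** *The controller in Corollary 2 is not asymptotically stable on its own, and the detector needs its exact state. The constants in Theorem 1 depend on the design, so the corollary gives no bound that is uniform as the excess cost tends to zero.*

## V. Example Study

The following examples are analytical.

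### A. Passive Design Example

Consider any loop with Schur $A$ and $F$, and take $N=10^8$, $L=10^3$ and $\alpha=10^{-3}$. The leading term of the memory needed for reliable detection is $\nu\log_2(\nu/\alpha)\approx2.7\times10^6$ bits, or about one third of a megabyte. To leading order, half of this memory gives a worst-case detection probability of one half.

### B. Active Design Example

For a single output with stable poles and zeros, one accumulator gives $Q=1$. This is the filter simulated in [1]. Two cascaded accumulators give $(Q,Q')=(4,1)$. In both cases the security horizon remains $SL$. The detection rates reported in [1] are consistent with this, because they concern a lag fixed in advance. Three cascaded accumulators give $(Q,Q')=(9,4)$, and the risk vanishes for every mission length polynomial in $SL$.

Next consider $p$ decoupled loops under integral control:

$$z(k)=u(k-1)+e(k),\qquad u(k)=u(k-1)-g\,z(k),\qquad 0<g<2 .$$

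Here $A=(1-g)I$ and $F=I$, so $Q=0$, $Q_z=p$ and $H=\max\{SL,L^{p/4}\}$. For fixed memory, integral action increases the exponent exactly when $p\ge5$.

Finally, if $A$ is Schur, $h>0$ and $S$ is fixed, then (20) shows that the critical replay length is $(2+o(1))\ln N/h$. The factor two reflects the attacker's free choice of both ends of the cut.

## VI. Conclusions

The minimax risk of replay attack detection has been characterized, up to logarithmic factors, for linear Gaussian systems satisfying Assumption 1 and detectors with finite memory. It is governed by the near returns of the state at lags beyond about $SL$. With stable poles and zeros, the risk has an exact limit that depends only on the memory and on $N/L$. The exponent of the admissible mission length can be increased by sufficiently many unit-circle poles or zeros, or by zeros outside the unit circle.

The lower bounds also hold against more powerful attackers. The upper bounds are proved only for one verbatim block and for data received without further noise. Attackers that join several blocks or perturb the replayed samples remain to be studied.

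## Appendix

*Proof of Proposition 2.* Let $G_j=\sum_{i<j}A^i(A^i)^\top$. Clearly $W_j\lesssim G_j$. Controllability gives $W_n\gtrsim I$, and $G_{i+1}\lesssim G_i$ for $i\ge1$. For $j\ge n$, it follows that

$$nW_j\ge\sum_{i=0}^{j-n}A^iW_n(A^i)^\top\gtrsim G_{j-n+1}\gtrsim G_j .$$

Thus $W_j\asymp G_j\ge I$. The same argument works in complex Jordan coordinates, where $G_j$ is block diagonal. We treat each block $\mathsf J$ separately.

- For a stable block, $G_j\asymp I$.
- For a block with eigenvalue outside the unit circle, $G_j=\mathsf J^{j-1}\big(\sum_{i<j}\mathsf J^{-i}(\mathsf J^{-i})^*\big)(\mathsf J^{j-1})^*$. Hence $\det G_j\asymp|\det\mathsf J|^{2j}$.
- A unit-circle block of size $m$ can be written as $\mathsf J=\lambda(I+\mathsf N)$, where $\mathsf N$ is the upper shift. Put $\Delta_j=\mathrm{diag}\{j^{m-1/2},\dots,j^{1/2}\}$. By the binomial formula, $\Delta_j^{-1}G_j\Delta_j^{-1}$ converges to the Gram matrix of $s^{m-1}/(m-1)!,\dots,s,1$ in $L^2[0,1]$, which is positive definite. Hence $G_j\asymp\Delta_j^2$ and $\det G_j\asymp j^{m^2}$.

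Applying these estimates to $(A,B)$ and to the controllable pair $(F^\top,C^\top)$ proves (6).

If $\tau\le4d$, then $W_d\le\Sigma(\tau,d)\le5W_{5d}$, so $q(\tau,d)\asymp d^{-Q/2}$.

Let $\rho=\tau/d>4$, and replace $W_d$ and $W_\tau$ in $\Sigma(\tau,d)$ by their block diagonal equivalents. A stable block contributes a factor $\asymp1$ to the determinant. A unit-circle block of size $m$ contributes

$$d^{m^2}\det\big(I+E\Delta_\rho^2E^*\big),\qquad E=\Delta_d^{-1}\mathsf J^d\Delta_d-I=\lambda^dU-I .$$

The matrix $U$ is upper triangular, with entries $\binom di d^{-i}\in[0,1]$ on its $i$-th superdiagonal. In particular, its diagonal and first superdiagonal consist of ones.

Consider all matrices $\sigma U-I$ with $|\sigma|=1$, where $U$ is upper triangular with entries in $[0,1]$ and ones on these two diagonals. They form a compact set. Each has linearly independent last $m-1$ columns, because it is invertible if $\sigma\ne1$ and has a unit superdiagonal and zero diagonal if $\sigma=1$. Discarding the first column of $E$ therefore gives

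$$\det\big(I+E\Delta_\rho^2E^*\big)\gtrsim\prod_{i=1}^{m-1}\rho^{2i-1}=\rho^{(m-1)^2}.$$

If $\lambda^d=1$, the first column of $E$ is zero, and the reverse inequality holds as well. Multiplying over the blocks proves (7) and its converse. ∎

## References

[1] D. Zhao, Y. Shi, S. X. Ding, Y. Li, and F. Fu, "Replay attack detection based on parity space method for cyber-physical systems," arXiv:2306.02020, 2023.

[2] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

[3] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conf.*, 2009, pp. 911–918.

[4] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, no. 2, 2017.

[5] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Sequential detection of replay attacks," arXiv:2012.10748, 2020.

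[6] P. Griffioen, S. Weerakkody, and B. Sinopoli, "A moving target defense for securing cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 66, no. 5, 2021.

[7] A. Khazraei, H. Kebriaei, and F. R. Salmasi, "An optimal linear dynamic detection method for replay attack in cyber-physical systems," arXiv:1908.00090, 2019.

[8] A. Penacho Riveiros, M. Barreau, and N. Bastianello, "Detectability analysis in linear Gaussian systems using finite memory detectors," arXiv:2612.03600, 2026.

[9] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

[10] M. K. Aguilera et al., "Block-level security for network-attached disks," in *Proc. USENIX FAST*, 2003.

[11] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, "Exact and approximate membership testers," in *Proc. ACM STOC*, 1978.

[12] A. S. Willsky and H. L. Jones, "A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems," *IEEE Trans. Autom. Control*, vol. 21, no. 1, 1976.

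[13] S. Schleimer, D. S. Wilkerson, and A. Aiken, "Winnowing: Local algorithms for document fingerprinting," in *Proc. ACM SIGMOD*, 2003.

[14] P. Erdős and S. J. Taylor, "Some intersection properties of random walk paths," *Acta Math. Acad. Sci. Hungar.*, vol. 11, 1960.

[15] G. F. Lawler, *Intersections of Random Walks*. Birkhäuser, 1991.

[16] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Advances in Neural Information Processing Systems*, 2017.
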